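# A SELF-ADAPTIVE FORWARD-BACKWARD ALGORITHM WITH A GRID-INDEPENDENT, NEARLY LINEAR RATE FOR NONDEGENERATE SPARSE DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of spikes in dimension $d$ by $\ell^1$-regularized least squares, on a grid of mesh $h$ or in the continuum ($h=0$), under a standard nondegeneracy assumption. To come within $\varepsilon\gtrsim h^2$ of the grid-free minimum, ISTA and FISTA, started at zero with the usual constant step, need at least of the order of $\varepsilon^{-(d+2)/2}$ and $\varepsilon^{-(d+2)/4}$ iterations. We prove that $O(\log^2(1/\varepsilon))$ iterations of the relaxed forward-backward method suffice when its two scalar parameters follow an explicit self-adaptive rule. Each iteration uses one forward step and at most three soft thresholdings. Without relaxation, an Armijo search with a growing trial step needs $O(1/\varepsilon)$ iterations. The constants depend on the underlying problem, including $d$, but not on the mesh.

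**Keywords.** Forward-backward splitting; Self-adaptive step size; Sparse deconvolution; Mesh independence; Convergence rate.

## 1. INTRODUCTION

Let $\Theta\subset\mathbb R^d$ be compact and let $Y$ be a real Hilbert space. Let $\varphi:\Theta\to Y$ be Lipschitz continuous and scaled so that $\|\varphi(t)\|\le1$. Given $b\in Y\setminus\{0\}$ and $\alpha>0$, we consider the problem

$$F^*=\min_\mu F(\mu),\qquad F(\mu)=\tfrac12\|K\mu-b\|^2+\alpha|\mu|(\Theta),\qquad K\mu=\int\varphi\,d\mu, \tag{1.1}$$

over signed measures $\mu$ on $\Theta$. This is the basic convex model for recovering spikes from blurred data; see [4, 10].

To apply a splitting method, one fixes a Borel probability measure $\nu$ on $\Theta$, puts $H=L^2(\nu)$, and identifies $x\in H$ with the measure $x\nu$. Minimizing $F$ over $H$ is the inclusion problem

$$0\in(A+B)x,\qquad Ax=K^*(Kx-b),\qquad B=\alpha\,\partial\|\cdot\|_1. \tag{1.2}$$

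If $\nu$ is uniform on a grid, then (1.2) is basis pursuit denoising. If $\nu$ is the Lebesgue measure, it is the limiting case of an infinitely fine grid. The relaxed forward-backward method [8, 16] is

$$x_{n+1}=(1-\gamma_n)x_n+\gamma_nT_{\lambda_n}x_n,\qquad T_\lambda=(I+\lambda B)^{-1}(I-\lambda A), \tag{1.3}$$

where $\lambda_n>0$ and $\gamma_n\in(0,1]$. Its constant-step and inertial forms, as given by Beck and Teboulle [1], are recalled in Algorithm 1.

---
**Algorithm 1**

**Initialization:** Choose $0<\lambda\le1/\|K\|^2$. Put $x_0=v_1=0$ and $q_1=1$.

**Iterative Steps:** For $n\ge1$, compute
$$x_n=T_\lambda v_n,\qquad v_{n+1}=x_n+\frac{q_n-1}{q_{n+1}}(x_n-x_{n-1}),$$
where $q_{n+1}=1$ (ISTA) or $q_{n+1}=\frac12\big(1+\sqrt{1+4q_n^2}\big)$ (FISTA).

---

In [17], Luo combined Tseng's splitting [19] with inertia, a viscosity term and self-adaptive step sizes, and proved strong convergence. The method was tested on deconvolution with the second derivative of a Gaussian, with 400 unknowns and a budget of $5\times10^4$ iterations. The step sizes in [17] never exceed a constant fixed in advance. This raises the question of how much a self-adaptive rule can gain on such a problem.

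On a fixed grid, forward-backward methods are eventually linearly convergent under suitable conditions [15], but the constants depend on the grid. The known grid-independent rates are polynomial. In [6], Chizat obtained $O(n^{-2/(d+2)})$ for the Euclidean proximal gradient method with smooth $\varphi$, and $O(n^{-4/(d+2)})$ with acceleration. He also obtained $O(n^{-1}\log n)$ and $O(n^{-2}\log n)$ for the entropic versions, and gave examples showing tightness. Related estimates for FISTA are due to Chambolle and Tovey [5]. In [21], Valkonen reached $O(1/n)$ and $O(1/n^2)$ with a proximal term designed for measures.

Linear rates under nondegeneracy are known for methods of other kinds. Fully corrective conditional gradient, exchange and refinement methods [11, 12, 18] solve a finite-dimensional $\ell^1$ problem at each iteration. Particle methods [7] use a nonconvex parametrization.

We show that iteration (1.3) itself converges faster than every power of $n$. For nondegenerate problems and a grid of mesh $h\ge0$, our rule for $(\lambda_n,\gamma_n)$ gives

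$$F(x_n)-F^*\le C\big(e^{-c\sqrt n}+h^2\big),$$

where $c$ and $C$ do not depend on $h$. The rule decreases $F$ at every step. It does not use the number of spikes or any nondegeneracy constant. To our knowledge, this is the first grid-independent superpolynomial rate for a forward-backward method on (1.1).

The idea is as follows. Narrowing the spikes of $x_n$ to width $w$ calls for a step $\lambda\approx w^{-d-2}$. Such a step is strongly unstable only in finitely many directions, namely the masses of the spikes. Small relaxations $\gamma\approx w^2$ make the masses of $T_\lambda x_n$ approach those of $x_n$ geometrically. After $O(\log(1/w))$ of them, a relaxation of order one is safe.

Two ingredients have precedents. Alternating many short steps with a long one was used for smooth problems with separated scales in [9, 14]. Large proximal steps, damped by a search on the relaxation, appear in [2, 20].

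Section 2 collects estimates for a single step. Section 3 contains the algorithms, their rates and lower bounds for Algorithm 1. Section 4 treats deconvolution, and Section 5 concludes.

## 2. PRELIMINARIES

Integrals are taken with respect to $\nu$. We write $\|\cdot\|$ for the norms of $H$ and $Y$, and $\|\cdot\|_1$ for that of $L^1(\nu)$. The adjoint of $K$ is $(K^*p)(t)=\langle\varphi(t),p\rangle$. Thus $\|Kx\|\le\|x\|_1\le\|x\|$ and $|K^*p|\le\|p\|$.

A measure $\mu$ solves (1.1) if and only if $\eta=K^*(b-K\mu)$ satisfies $|\eta|\le\alpha$ and $\int\eta\,d\mu=\alpha|\mu|(\Theta)$; see [4]. With $\eta_x=K^*(b-Kx)$, we have pointwise

$$T_\lambda x=\operatorname{soft}_{\lambda\alpha}(x+\lambda\eta_x),\qquad \operatorname{soft}_a(v)=\operatorname{sign}(v)(|v|-a)_+ .$$

**Definition 2.1.** For $x,z\in H$ and $\lambda>0$, put
$$\Psi_x(z)=\langle\eta_x,z-x\rangle+\alpha\|x\|_1-\alpha\|z\|_1=F(x)-F(z)+\tfrac12\|K(z-x)\|^2,$$
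$$G_\lambda(x)=\max_{z\in H}\Big\{\Psi_x(z)-\frac{\|z-x\|^2}{2\lambda}\Big\},\qquad P_\lambda(x)=\Psi_x(T_\lambda x).$$

The maximum is attained at $T_\lambda x$. The function $G_\lambda$ is the composite form of Fukushima's regularized gap function [13].

**Lemma 2.1.** [1, Lemma 2.3] *If $0<\lambda\le1/\|K\|^2$, then, for all $v,z\in H$,*
$$2\lambda\big(F(T_\lambda v)-F(z)\big)\le\|v-z\|^2-\|T_\lambda v-z\|^2 .$$

In the next two lemmas, $x\in H$ and $\lambda>0$ are arbitrary, and
$$\eta=\eta_x,\quad y=T_\lambda x,\quad r=y-x,\quad e=Kr,\quad G=G_\lambda(x),\quad P=P_\lambda(x).$$

**Lemma 2.2.** *Let $z\in H$, $\gamma\in[0,1]$ and $\lambda'\ge\lambda$. Then:*

1. *$\lambda(|\eta|-\alpha)_+\le|r|\le\lambda(|\eta|+\alpha)$ and $|y|\le|x|+\lambda(|\eta|-\alpha)_+$ pointwise.*
2. *$\eta r+\alpha|x|-\alpha|y|\ge r^2/\lambda$ pointwise, and $\|r\|^2/\lambda\le P\le2G\le2P$.*
3. *$F(x+\gamma r)\le F(x)-\gamma P+\frac12\gamma^2\|e\|^2$, with equality for $\gamma=1$.*
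4. *$\|y-z\|^2\le\|x-z\|^2-2\lambda(F(x)-F(z)-G)$.*
5. *$G\ge\gamma(F(x)-F(z))-\gamma^2\|x-z\|^2/(2\lambda)$.*
6. *$G_{\lambda'}(x)\le(\lambda'/\lambda)G$, and $|T_{\lambda'}x-y|\le(\lambda'/\lambda-1)|r|$ pointwise.*

*Proof.* Pointwise, $\eta-r/\lambda\in\alpha\,\partial|\cdot|(y)$. This inclusion, the formula for $T_\lambda$ and the identity $G=P-\|r\|^2/(2\lambda)$ give (1) and (2).

The function $\Psi_x$ is concave and vanishes at $x$, which gives (3). The function maximized in Definition 2.1 is $(1/\lambda)$-strongly concave, and $\Psi_x(z)\ge F(x)-F(z)$. This gives (4).

Testing the maximum at $x+\gamma(z-x)$ yields $G\ge\gamma\Psi_x(z)-\gamma^2\|z-x\|^2/(2\lambda)$. This implies (5). With $z=T_{\lambda'}x$ and $\gamma=\lambda/\lambda'$, it also implies the first part of (6). Finally, the inclusion above shows that $y=\operatorname{soft}_{\lambda'\alpha}(y+\lambda'\eta-(\lambda'/\lambda)r)$. Since soft thresholding is 1-Lipschitz, the second part of (6) follows. □

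**Lemma 2.3.** *Let $\gamma\in[0,1]$, $x'=x+\gamma r$, $y'=T_\lambda x'$ and $q=r-\lambda K^*e$. Let $S$ be a measurable set containing $\{y\ne0\}\cup\{y'\ne0\}$. Then*

$$G_\lambda(x')\le(1+\gamma^2)G-\gamma(1-\gamma)\|e\|^2+\gamma^2\lambda\int_S|K^*e|^2 . \tag{2.1}$$

*Moreover,*

$$y'-x'=r-\gamma(1-\chi)r-\gamma\lambda\chi K^*e, \tag{2.2}$$

*where $0\le\chi\le1_S$, and $\chi\ge\min\{1,|y|/|\gamma q|\}$ on $\{y\neq0\}$.*

*Proof.* Since $\eta_{x'}=\eta-\gamma K^*e$, the argument of the thresholding changes by $\gamma q$. Put $\chi=(y'-y)/(\gamma q)$ where $\gamma q\ne0$, and $\chi=1_S$ elsewhere. Then (2.2) holds. Soft thresholding is nondecreasing and 1-Lipschitz, and it has slope one within distance $|y|$ of $x+\lambda\eta$. This gives the bounds on $\chi$.

Evaluating the maximum in Definition 2.1, we find
$$G_\lambda(x)=\frac{\|y\|^2-\|x\|^2}{2\lambda}+\alpha\|x\|_1-\langle\eta,x\rangle .$$
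The function $\frac12\operatorname{soft}_a^2$ has the 1-Lipschitz derivative $\operatorname{soft}_a$, and $y=y'=0$ outside $S$. Hence
$$\|y'\|^2\le\|y\|^2+2\gamma\langle y,q\rangle+\gamma^2\int_Sq^2 .$$
Also, $\|x'\|_1\le(1-\gamma)\|x\|_1+\gamma\|y\|_1$, and
$$\langle\eta_{x'},x'\rangle=\langle\eta,x\rangle+\gamma\langle\eta,r\rangle-\gamma\langle e,Kx\rangle-\gamma^2\|e\|^2 .$$
Collecting terms gives
$$G_\lambda(x')-G\le-\gamma\Big(P-\frac{\|r\|^2}{\lambda}\Big)-\gamma(1-\gamma)\|e\|^2+\frac{\gamma^2}{2\lambda}\Big(\int_Sq^2-\|r\|^2\Big).$$
Now (2.1) follows from $q^2\le2r^2+2\lambda^2|K^*e|^2$ and Lemma 2.2(2). □

## 3. MAIN RESULTS

We use one assumption on the problem and one on the reference measure. Fix $\kappa\ge1$.

**Assumption 3.1.** Problem (1.1) has a solution $\mu^*=\sum_{i=1}^sa_i\delta_{t_i}$, with $s\ge1$ and all $a_i\ne0$, such that:

1. The vectors $\varphi(t_1),\dots,\varphi(t_s)$ are linearly independent.
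2. With $\eta^*=K^*(b-K\mu^*)$ and $\rho(t)=\min_i|t-t_i|$, we have $\kappa^{-1}\rho^2\le\alpha-|\eta^*|\le\kappa\rho^2$ on $\Theta$.

If $\varphi$ is $C^2$ and the $t_i$ are interior points, then (2) holds for some $\kappa$ exactly when $|\eta^*|<\alpha$ away from the $t_i$ and each $\nabla^2\eta^*(t_i)$ is invertible. Conditions of this type underlie [10, 11, 18].

**Assumption 3.2.** There is $h\in[0,1]$ such that $\kappa^{-1}R^d\le\nu(B(t_i,R))\le\kappa R^d$ for all $i$ and all positive $R\in[h,1]$. Here $B(t,R)$ is the closed ball.

On $[0,1]^d$, this covers the Lebesgue measure with $h=0$, and uniform grids with $h$ proportional to the mesh. **Throughout, $c$ and $C$ denote positive constants that depend only on $\Theta,\varphi,b,\alpha,\kappa$, and not on $\nu$, $h$ or $n$.** The same convention applies to the phrase "small enough".

---
**Algorithm 2**

**Initialization:** Put $x_0=0$, $\lambda_0=1$ and $k_0=0$.

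**Step 1.** Compute
$$y_n=T_{\lambda_n}x_n,\qquad r_n=y_n-x_n,\qquad e_n=Kr_n,\qquad G_n=G_{\lambda_n}(x_n).$$
If $G_n=0$, stop, since $x_n$ solves (1.2).

**Step 2.** Put $\ell_n=1+\log\lambda_n$ and $\beta_n=\max\{1/\ell_n,\ \ell_n/(\ell_n+k_n)\}$. If
$$\beta_n\|e_n\|^2\le G_n\quad\text{and}\quad G_{\lambda_n}(x_n+\beta_nr_n)\le2G_n, \tag{3.1}$$
take a *long step*: $\gamma_n=\beta_n$ and $k_{n+1}=0$. Otherwise take a *short step*: $k_{n+1}=k_n+1$ and
$$\gamma_n=\min\Big\{\hat\gamma_n,\ \frac1{2+2\lambda_n\nu(S_n)}\Big\}, \tag{3.2}$$
where
$$\hat\gamma_n=\frac{G_n}{\|e_n\|^2+\|b\|^2},\qquad S_n=\{y_n\ne0\}\cup\{T_{\lambda_n}(x_n+\hat\gamma_nr_n)\ne0\}.$$

**Step 3.** Update
$$x_{n+1}=(1-\gamma_n)x_n+\gamma_ny_n,\qquad \lambda_{n+1}=(1+\gamma_n/2)\lambda_n,$$
and return to Step 1 with $n+1$.

---

**Remark 3.1.** We have $\eta_{x_n+\gamma r_n}=\eta_{x_n}-\gamma K^*Kr_n$ and $\|e_n\|^2=\langle r_n,K^*Kr_n\rangle$. Hence an iteration applies $K^*K$ once and thresholds at most three times. The argument of the thresholding is affine in $\gamma$, so $T_{\lambda_n}(x_n+\gamma r_n)$ vanishes outside $S_n$ for every $\gamma\in[0,\hat\gamma_n]$. If the algorithm stops, we continue $\{x_n\}$ as a constant sequence.

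**Lemma 3.1.** *Let $x_0=0$ and $\tau_0=1$. Let $\{x_n\}$ follow (1.3) with*

$$\lambda_n\le\tau_n,\qquad \tau_{n+1}=\tau_n+\tfrac12\gamma_n\lambda_n,\qquad F(x_{n+1})\le F(x_n)-\tfrac12\gamma_nG_{\lambda_n}(x_n). \tag{3.3}$$

*Then, for all $z\in H$ and all $n$,*

$$\|x_n-z\|^2+4\tau_n\big(F(x_n)-F(z)\big)\le\|z\|^2+2\|b\|^2. \tag{3.4}$$

*Algorithm 2 satisfies (3.3) with $\tau_n=\lambda_n$. Its values $F(x_n)$ decrease to $\inf_HF$, even without Assumptions 3.1 and 3.2.*

*Proof.* By convexity of the squared norm, Lemma 2.2(4) and (3.3),
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2\gamma_n\lambda_n\big(F(x_{n+1})-F(z)\big)+4\tau_n\big(F(x_n)-F(x_{n+1})\big).$$
Thus the left side of (3.4) is nonincreasing, and (3.4) follows from $F(0)=\frac12\|b\|^2$.

Both kinds of step in Algorithm 2 satisfy $\gamma_n\|e_n\|^2\le G_n$. Hence (3.3) follows from Lemma 2.2(2),(3).

If $\lambda_n\to\infty$, then (3.4) gives $F(x_n)\to\inf_HF$. Suppose instead that the algorithm runs forever with bounded $\lambda_n$. Then $\sum\gamma_n<\infty$. Since $|\eta_{x_n}|\le\|b\|$, Lemma 2.2(1) shows that $r_n$, $e_n$ and $x_n$ are bounded. Now $\gamma_n\to0$ forces $\hat\gamma_n\to0$, so $G_n\to0$. In Lemma 2.2(5), let $n\to\infty$ and then $\gamma\to0$. This gives $\lim F(x_n)\le F(z)$ for every $z\in H$. □

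Assumptions 3.1 and 3.2 are in force for the rest of this section. Put $\sigma_i=\operatorname{sign}a_i$, so that $\eta^*(t_i)=\alpha\sigma_i$. Choose a Borel partition $V_1,\dots,V_s$ of $\Theta$ with $\rho(t)=|t-t_i|$ on $V_i$, and write $m_i(x)=\int_{V_i}x$. For $x\in H$, Lipschitz continuity gives

$$\Big\|Kx-\sum_im_i(x)\varphi(t_i)\Big\|\le C\int\rho|x|. \tag{3.5}$$

Expanding the square in $F$ gives

$$F(x)-F^*=\tfrac12\|Kx-K\mu^*\|^2+D(x),\qquad D(x):=\int(\alpha|x|-\eta^*x)\ge\kappa^{-1}\!\int\rho^2|x|. \tag{3.6}$$

Since $\sigma_i\eta^*>0$ near $t_i$, Assumption 3.1(2) implies

$$\alpha-\sigma_i\eta^*(t)\le C|t-t_i|^2\ \text{ on }\Theta,\qquad \alpha+\sigma_i\eta^*\ge c\ \text{ on }V_i. \tag{3.7}$$

We also use repeatedly that $\nu(\{\rho\le R\})\le CR^d$ for all positive $R\ge h$.

**Lemma 3.2.** *Let $0<w\le1$. Let $x\in H$ satisfy $F(x)\le F(0)$, and put $\Delta=F(x)-F^*$.*

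1. *If $w\ge h$, there is $z_w\in H$ with $\|z_w\|^2\le Cw^{-d}$ and $F(z_w)-F^*\le Cw^2$.*
2. *We have $\|x\|_1\le C$ and $\int\rho|x|+\sum_i|m_i(x)-a_i|\le C\sqrt\Delta$.*
3. *For each $M>0$ there is $c_M>0$ such that $\|x\|^2\le Mw^{-d}$ and $h\le c_Mw$ imply $\Delta\ge c_Mw^2$.*

*Proof.* (1) Take $z_w=\sum_ia_i1_{B(t_i,w)}/\nu(B(t_i,w))$. The norm bound follows from Assumption 3.2. Moreover, $\|Kz_w-K\mu^*\|\le Cw$. Subadditivity of $D$ and (3.7) give $D(z_w)\le Cw^2$. Now apply (3.6).

(2) We have $\alpha\|x\|_1\le F(0)$. The Cauchy–Schwarz inequality and (3.6) bound $\int\rho|x|$. Then (3.5), (3.6) and linear independence bound $|m_i(x)-a_i|$.

(3) For positive $R\in[h,1]$, split $\|x\|_1$ at $\rho=R$. By (2),
$$|a_1|-C\sqrt\Delta\le\|x\|_1\le CR^{d/2}\|x\|+C\sqrt\Delta/R .$$
Take $R=c'w$, where $c'\le1$ is so small, depending on $M$, that $CR^{d/2}\|x\|\le|a_1|/2$. If $h\le c'w$, we obtain $\sqrt\Delta\ge cR$. □

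**Lemma 3.3.** *Let $\{x_n\}$ be as in Lemma 3.1. Put $x=x_n$ and $w=w_n:=\tau_n^{-1/(d+2)}$.*

1. *We have $F(x)-F^*\le C\max\{w,h\}^2$. If $w\ge h$, then $\|x\|^2\le Cw^{-d}$.*
2. *There is a constant $C_1\ge1$ such that $G_{\tau_n}(x)\ge cw^2$ whenever $w\ge C_1h$.*
3. *Let $w\ge h$. Put $\eta=\eta_x$, $\pi_i=\sigma_i\eta(t_i)-\alpha$ and $\theta=\max\{0,\pi_1,\dots,\pi_s\}$. Then the supremum norm and the Lipschitz constant of $\eta-\eta^*$ are at most $Cw$, and*

$$\sigma_i\eta(t)-\alpha\ge\pi_i-C(|t-t_i|^2+w^2)\quad\text{on }\Theta, \tag{3.8}$$

$$\sigma_i\eta-\alpha\le\pi_i+Cw^2-c\rho^2\quad\text{and}\quad-\sigma_i\eta-\alpha\le Cw^2-c\quad\text{on }V_i, \tag{3.9}$$

$$|\eta|-\alpha\le\theta+Cw^2-c\rho^2\quad\text{on }\Theta. \tag{3.10}$$

*Proof.* (1) Use $z=z_{\max\{w,h\}}$ in (3.4).

(2) If $w/h$ is large enough, then (1) and Lemma 3.2(3) give $F(x)-F^*\ge c'w^2$. Choose a constant $c''\in(0,1]$ so small that the bound of Lemma 3.2(1) for $z=z_{c''w}$ reads $F(z)-F^*\le c'w^2/2$. This $z$ is available if $C_1\ge1/c''$. We have $\|x-z\|^2/\tau_n\le Cw^2$. Apply Lemma 2.2(5) with a small constant $\gamma$.

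(3) We have $\eta-\eta^*=K^*(K\mu^*-Kx)$, and $\|K\mu^*-Kx\|\le Cw$ by (3.6). This proves the first assertion. In particular,
$$|\sigma_i(\eta-\eta^*)(t)-\pi_i|\le Cw|t-t_i|.$$
Now (3.7), Assumption 3.1(2) and Young's inequality give (3.8) and (3.9). Since $\rho$ is bounded, (3.9) implies (3.10). □

The next two lemmas concern one iteration of Algorithm 2 with $w_n\ge h$. We drop the index $n$, so that $\lambda=w^{-d-2}$. Let $\Pi$ be the orthogonal projection of $Y$ onto the span of the $\varphi(t_i)$. By (3.6) and Lemma 3.3(1),

$$G\le P=\langle\eta-\eta^*,r\rangle+D(x)-D(y)\le Cw\|e\|+Cw^2. \tag{3.11}$$

**Lemma 3.4.** *Suppose that $\theta\le Mw^2$. Then the following hold, with constants that also depend on $M$.*

1. *$\|y\|_1\le C$, $\|y\|^2\le Cw^{-d}$, $\int\rho^2|y|\le Cw^2$ and $\int\rho|r|\le Cw$.*
2. *$\|e\|\le C$, $\|e-\Pi e\|\le Cw$ and $|K^*(e-\Pi e)|\le Cw\rho$.*
3. *If $\gamma\in[0,1]$ and $\gamma\|\Pi e\|\le Mw^2$, then $S=\{y\ne0\}\cup\{T_\lambda(x+\gamma r)\ne0\}$ satisfies*

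$$\lambda\int_S(w^2+\rho^2)\le C. \tag{3.12}$$

*Proof.* Lemma 2.2(1) and (3.10) give $|y|\le|x|+Cw^{-d}1_{\{\rho\le Cw\}}$. Thus the first three bounds in (1) follow from the same bounds for $x$. The fourth follows by the Cauchy–Schwarz inequality.

Next, $\|e\|\le\|r\|_1\le C$, and (3.5) gives $\|e-\Pi e\|\le Cw$. The function $K^*(e-\Pi e)$ vanishes at every $t_i$ and is $Cw$-Lipschitz. This proves (2).

For (3), put $x'=x+\gamma r$, so that $\|x'\|_1\le C$. By (2), $\gamma|K^*e|\le Mw^2+Cw\rho$. Hence (3.10) and Young's inequality give $|\eta_{x'}|-\alpha\le Cw^2-c\rho^2$. Wherever $T_\lambda x'\ne0$, we have
$$|x'|>\lambda(\alpha-|\eta_{x'}|)\ge\lambda(c\rho^2-Cw^2).$$
Therefore, for a large constant $R\ge1$, we have $\lambda(w^2+\rho^2)\le C|x'|$ on $\{T_\lambda x'\ne0,\ \rho>Rw\}$. The set $\{\rho\le Rw\}$ contributes at most $C\lambda w^{d+2}=C$ to (3.12). The same argument with $\gamma=0$ covers $\{y\ne0\}$. □

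**Lemma 3.5.** *There is a constant $c_0\in(0,1]$ with the following property. If $w$ is small enough and $\|e\|\le c_0$, then $G\le Cw^2$, and there are sets $W_i\subset V_i$ such that*

$$\nu(W_i)\ge cw^d,\qquad \rho\le Cw\ \text{ and }\ \sigma_iy\ge cw^{-d}\ \text{ on }W_i. \tag{3.13}$$

*Proof.* Assume first only that $\|e\|\le1$. Then $\|Ky\|\le C$. Since $\theta\le Cw$, inequality (3.10) gives $|\eta|\le\alpha$, and hence $|y|\le|x|$, wherever $\rho\ge C\sqrt w$. Thus
$$\int\rho|y|\le Cw+C\sqrt w\,\|y\|_1 .$$
For small $w$, (3.9) gives $-\sigma_i\eta\le\alpha$ on $V_i$. So $(-\sigma_iy)_+\le|x|$ and $|y|\le\sigma_iy+2|x|$ there. By (3.5) and linear independence,
$$\|y\|_1\le\sum_i|m_i(y)|+C\le C+C\sqrt w\,\|y\|_1 .$$
Hence $\|y\|_1\le C$ for small $w$. Lemma 2.2(1) and (3.8), applied on $B(t_i,w)$, now give
$$C\ge\|r\|_1\ge c\lambda w^d(\pi_i-Cw^2)_+ .$$
Therefore $\theta\le Cw^2$, and Lemma 3.4 applies with a constant $M$.

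By (3.5) and Lemmas 3.2(2) and 3.4(1), we have $|m_i(y)-a_i|\le C(\|e\|+w)$. Choose $c_0$ so that $\sigma_im_i(y)\ge|a_i|/2$ whenever $\|e\|\le c_0$ and $w$ is small. Put
$$W_i=\{t\in V_i:\ \rho\le Rw,\ \sigma_iy\ge c'w^{-d}\}.$$
The part of $V_i$ where $\rho>Rw$ contributes at most $C/R^2$ to $\sigma_im_i(y)$. The rest of $V_i\setminus W_i$ contributes at most $Cc'R^d$. Choosing $R\ge1$ large and then $c'$ small, we obtain $\int_{W_i}|y|\ge|a_i|/4$. Since $\|y\|^2\le Cw^{-d}$, the Cauchy–Schwarz inequality proves (3.13).

On $W_i$, (3.9) gives
$$0<\sigma_iy=\sigma_ix+\lambda(\sigma_i\eta-\alpha)\le|x|+\lambda(\pi_i+Cw^2).$$
Averaging over $W_i$ yields $\pi_i\ge-Cw^2$. Hence $|\pi_i|\le Cw^2$ for all $i$, and so $|\eta-\eta^*|\le C(w^2+w\rho)$. The identity in (3.11) and Lemma 3.4(1) give $G\le Cw^2$. □

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, the sequence generated by Algorithm 2 satisfies*
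$$F(x_n)-F^*\le C\big(e^{-c\sqrt n}+h^2\big),\qquad n\ge0,$$
*where $c,C>0$ depend only on $\Theta,\varphi,b,\alpha$ and $\kappa$.*

*Proof.* Let $\bar n\le\infty$ be the first index with $w_n<C_1h$. Lemma 3.3(1) settles the case $n\ge\bar n$. We therefore consider only indices $n<\bar n$. For these,

$$G_n\ge cw_n^2, \tag{3.14}$$

so the algorithm does not stop. Since $w_n^2=\exp(-2(\ell_n-1)/(d+2))$, it suffices to prove that $n\le C\ell_n^2$. We do so in five steps.

**Step 1.** *For each $\Lambda\ge1$, at most $C_\Lambda$ indices satisfy $\lambda_n\le\Lambda$, and $G_n/w_n^2\le C_\Lambda$ at these indices.*

Lemma 2.2(1) gives $\|e_n\|\le C\Lambda$. The bound on $G_n/w_n^2$ then follows from (3.11). By (3.14), (3.2) and $\beta_n\ge1/\ell_n$, we have $\gamma_n\ge c_\Lambda>0$. So $\lambda_n$ grows geometrically until it exceeds $\Lambda$.

**Step 2.** *The ratios $g_n=G_n/w_n^2$ are bounded by a constant.*

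By Lemma 2.2(6) and $2/(d+2)\le1$,
$$g_{n+1}\le(1+\gamma_n/2)^2\,G_{\lambda_n}(x_{n+1})/w_n^2 .$$
For a long step, (3.1) gives $g_{n+1}\le5g_n$. For a short step, Remark 3.1, (2.1) and (3.2) give
$$G_{\lambda_n}(x_{n+1})\le(1+\gamma_n^2)G_n-\tfrac12\gamma_n\|e_n\|^2 .$$
Since $(1+\gamma/2)^2(1+\gamma^2)\le1+2\gamma$ on $[0,\frac12]$, every short step satisfies

$$g_{n+1}\le g_n+\frac{\gamma_n}{w_n^2}\Big(2G_n-\frac12\|e_n\|^2\Big). \tag{3.15}$$

In particular, $g_{n+1}\le5g_n$ for both kinds of step.

If $\|e_n\|>c_0$, then (3.11) gives $G_n\le C'w_n\|e_n\|^2$ for a constant $C'$. Fix $\bar w>0$ such that, for $w_n\le\bar w$, Lemma 3.5 applies and $C'w_n<\min\{1/4,1/\ell_n\}$. There are three cases.

- If $w_n>\bar w$, then $g_{n+1}\le5g_n\le C$ by Step 1.
- If $w_n\le\bar w$ and $\|e_n\|\le c_0$, then $g_{n+1}\le5g_n\le C$ by Lemma 3.5.
- If $w_n\le\bar w$ and $\|e_n\|>c_0$, then the first test in (3.1) fails. The step is short, and (3.15) gives $g_{n+1}\le g_n$.

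Since $g_0\le C$, the claim follows by induction.

We record a consequence. By Lemma 2.2(1),(2) and (3.8),
$$Cw_n^2\ge2G_n\ge\|r_n\|^2/\lambda_n\ge c\lambda_nw_n^d(\pi_i-Cw_n^2)_+^2 .$$
Thus $\theta\le Cw_n^2$ at every index, and Lemma 3.4 always applies with a constant $M$. In particular, $\|e_n\|\le C$ and $cw_n^2\le\hat\gamma_n\le Cw_n^2$. Also $\hat\gamma_n\le\frac12$, because Lemma 2.2(3) gives $G_n\le F(0)+\frac12\|e_n\|^2$. Hence $S_n$ satisfies (3.12), and every short step has

$$cw_n^2\le\gamma_n\le Cw_n^2. \tag{3.16}$$

**Step 3.** *Put $u_n=\|\Pi e_n\|$. Every short step satisfies*

$$u_{n+1}\le u_n+Cw_n^2. \tag{3.17}$$

*If also $\|e_n\|\le c_0$ and $w_n$ is small enough, then, for a constant $c_1\in(0,\frac12]$,*

$$u_{n+1}\le(1-c_1)u_n+Cw_n^2. \tag{3.18}$$

Drop the index $n$ and apply Lemma 2.3 with $S=S_n$. Define $Q:Y\to Y$ by $Qp=\gamma\lambda K(\chi K^*p)$. This operator is self-adjoint, and $0\le Q\le\frac12I$ by (3.2).

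By (2.2), $\|y'-x'\|_1\le\|r\|_1+\frac12\|e\|\le C$. Lemma 2.2(6) therefore gives $\|y_{n+1}-y'\|_1\le C\gamma$. Applying $K$ to (2.2), we obtain
$$\|e_{n+1}-(I-Q)e\|\le C\gamma .$$
By Lemma 3.4(2) and (3.12),
$$\|Q(e-\Pi e)\|\le C\gamma\lambda\int_Sw\rho\le C\gamma .$$
Together with (3.16), these estimates give
$$\|\Pi e_{n+1}-(I-\Pi Q\Pi)\Pi e\|\le Cw^2,$$
which proves (3.17).

Now let $\|e\|\le c_0$ and let $w$ be small. Lemma 2.2(1) gives $|\gamma q|\le C\gamma\lambda\le Cw^{-d}$. Hence $\chi\ge c$ on the sets $W_i$ of (3.13). Let $p$ be a unit vector in the range of $\Pi$. Then $|\langle\varphi(t_i),p\rangle|\ge c$ for some $i$, and so $|K^*p|\ge c/2$ on $W_i$ for small $w$. Consequently,
$$\langle Qp,p\rangle=\gamma\lambda\int\chi|K^*p|^2\ge c\gamma\lambda w^d\ge c_1 .$$
This proves (3.18).

**Step 4.** *There is a constant $J$ with the following property. Let $w_m$ be small enough, let $k=\lceil J\ell_m\rceil$, and let $m+k<\bar n$. If the steps $m,\dots,m+k-1$ are short, then step $m+k$ is long.*

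We choose $J\ge1/c_1$ at the end. The required smallness of $w_m$ will depend on $J$, but the other constants in this step will not.

For fixed $J$, we have $kw_m^2\to0$ as $w_m\to0$. By (3.16), we may assume that $kw_m^2\le1$ and $\lambda_{m+k}\le2\lambda_m$. Hence $w_m/2\le w_n\le w_m$ and $\ell_m\le\ell_n\le2\ell_m$ for $m\le n\le m+k$.

By (3.15), (3.16) and Step 2, $g_{n+1}\le g_n+Cw_m^2-c\|e_n\|^2$ along the run. Summation gives
$$\sum_{n=m}^{m+k-1}\|e_n\|^2\le C .$$
Since $k$ is large for small $w_m$, there are a constant $j_0\le k$ and an index $n_1\in[m,m+j_0)$ with $\|e_{n_1}\|\le c_0/2$. For $n_1\le n\le m+k$, inequality (3.17) and Lemma 3.4(2) give
$$\|e_n\|\le c_0/2+Ckw_m^2+Cw_m\le c_0 .$$
We may thus iterate (3.18) from $n_1$. Since $(1-c_1)^k\le e^{-\ell_m}\le w_m^2$, we obtain
$$u_{m+k}\le(1-c_1)^{k-j_0}+Cw_m^2\le Cw_{m+k}^2 .$$

Consider iteration $m+k$ and drop the index. Lemma 3.4(2) gives $\|e\|\le Cw$ and $|K^*e|\le Cw(w+\rho)$. Lemma 3.4(3) now applies to every $\gamma\in[0,1]$, and it gives $\lambda\int_S|K^*e|^2\le Cw^2$. By (2.1) and (3.14),
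$$\|e\|^2\le CG,\qquad G_\lambda(x+\gamma r)\le(1+C\gamma^2)G .$$
Hence there is a constant $c_2>0$ such that (3.1) holds if $\beta_{m+k}\le c_2$. Since $k_{m+k}\ge k$, we have $\beta_{m+k}\le\max\{1/\ell_m,2/J\}$. Take $J=\max\{1/c_1,2/c_2\}$, and then take $w_m$ small enough. This proves the claim.

**Step 5.** *We have $n\le C\ell_n^2$.*

By Step 1, only boundedly many indices fail the smallness condition of Step 4. Therefore $k_n\le C+\lceil J\ell_n\rceil\le C\ell_n$. It follows that $\beta_n\ge c$, so each long step increases $\ell_n$ by at least a positive constant. Before index $n$ there are thus at most $C\ell_n$ long steps, and each run of short steps has length at most $C\ell_n$. Hence $n\le C\ell_n^2$. □

We next consider the method without relaxation. An Armijo search along the proximal arc, as in [3], already removes $d$ from the exponent when its initial trial step is allowed to grow.

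---
**Algorithm 3**

**Initialization:** Put $x_0=0$ and $\tau_0=1$.

**Step 1.** Let $\lambda_n$ be the largest $\lambda\in\{\tau_n,\tau_n/2,\tau_n/4,\dots\}$ such that
$$F(T_\lambda x_n)\le F(x_n)-\tfrac12P_\lambda(x_n). \tag{3.19}$$

**Step 2.** Put $x_{n+1}=T_{\lambda_n}x_n$ and $\tau_{n+1}=\tau_n+\lambda_n/2$, and return to Step 1 with $n+1$.

---

**Theorem 3.2.** *Under Assumptions 3.1 and 3.2, the sequence generated by Algorithm 3 satisfies $F(x_n)-F^*\le C(n^{-1}+h^2)$ for all $n\ge1$.*

*Proof.* By Lemma 2.2(3), condition (3.19) is equivalent to $\|e\|^2\le P$. By Lemma 2.2(2), it holds for $\lambda\le1$. So the search ends after at most $2+\log_2\tau_n$ trials. Moreover, (3.3) holds with $\gamma_n=1$, and Lemma 3.3 applies.

Let $w=w_n\ge h$. We claim that

$$F(x_n)-F(x_{n+1})\ge cw^4\qquad\text{or}\qquad\lambda_n\ge cw^2\tau_n. \tag{3.20}$$

This is clear if $\lambda_n=\tau_n$. Otherwise $\lambda=2\lambda_n$ was rejected. Let $y,r,e,P$ correspond to $x=x_n$ and this $\lambda$. Then $0<P<\|e\|^2\le\|r\|_1^2$. Also, $F(x_n)-F(x_{n+1})\ge P/8$ by Lemma 2.2(2),(6).

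Where $|\eta|\le\alpha$, the value $y$ lies between $0$ and $x$. There, $\eta r+\alpha|x|-\alpha|y|\ge(\alpha-|\eta|)|r|$. Put $\vartheta=\theta+w^2$ and $U=\{|\eta|>\alpha-\vartheta\}$. By (3.10), $\nu(U)\le C\vartheta^{d/2}$. Integrating separately over $U$ and its complement gives
$$\sqrt P<\|r\|_1\le\sqrt{\lambda\nu(U)P}+P/\vartheta .$$
Hence $P\ge\vartheta^2/4$ or $\lambda\ge c\vartheta^{-d/2}$. The first alternative implies (3.20).

In the second alternative, fix a large constant $M$. If $\theta\le Mw^2$, then $\lambda\ge cw^{-d}=cw^2\tau_n$. If $\theta>Mw^2$, then (3.8) gives $|\eta|-\alpha\ge\theta/2$ on a ball $B(t_i,\sqrt{\theta/M})$, whose radius lies in $[w,1]$. Lemma 2.2(1),(2) then yields
$$P\ge c\lambda\theta^{2+d/2}\ge c\theta^2\ge cw^4 .$$
This proves (3.20).

For $\omega\in(0,1]$, consider the indices with $w_n\in(\omega/2,\omega]$ and $w_n\ge h$. At these indices $F(x_n)-F^*\le C\omega^2$, and $\tau_n$ varies by a factor of at most $2^{d+2}$. Each alternative in (3.20) therefore occurs at most $C\omega^{-2}$ times. Summing over dyadic $\omega$ gives $n\le Cw_n^{-2}$ as long as $w_n\ge h$. Lemma 3.3(1) finishes the proof. □

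The exponents in the next theorem are those of [6]. We include the short argument because it shows that they cannot be improved for any problem satisfying our assumptions.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, let $\{x_n\}$ be generated by Algorithm 1. Put $j=1$ for ISTA and $j=2$ for FISTA. Then*
$$F(x_n)-F^*\ge c\,n^{-2j/(d+2)}\qquad\text{whenever } n\ge1\text{ and } n^jh^{d+2}\le c .$$

*Proof.* The restriction on $n$ allows us to assume that $h$ is small. Testing $K$ on the indicator of a small fixed ball around $t_1$ then gives $\|K\|\ge c$. Hence $\lambda\le C$. We claim that

$$\|x_n-z\|^2\le\|z\|^2+2\lambda n^j\big(F(z)-F^*\big),\qquad z\in H. \tag{3.21}$$

For ISTA, this follows by summing Lemma 2.1. For FISTA, put $p_n=q_nx_n-(q_n-1)x_{n-1}$, with $p_0=0$ and $q_0=0$. Apply Lemma 2.1 to $v_n$ and $(1-1/q_n)x_{n-1}+z/q_n$, and multiply by $q_n^2$. By convexity and $q_n^2-q_n=q_{n-1}^2$, the quantity
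$$\|p_n-z\|^2+2\lambda q_n^2\big(F(x_n)-F(z)\big)$$
is nonincreasing. Since $q_n\le n$ and $x_n$ is a convex combination of $p_1,\dots,p_n$, we obtain (3.21).

Take $w=n^{-j/(d+2)}$ and $z=z_w$. Then $\|x_n\|^2\le Cw^{-d}$. If $F(x_n)\le F(0)$, apply Lemma 3.2(3). Otherwise $F(x_n)-F^*\ge F(0)-F^*=\frac12\|K\mu^*\|^2>0$. □

## 4. APPLICATIONS TO SPARSE DECONVOLUTION

Theorem 3.1 also controls the amplitudes and the locations of the recovered spikes.

**Corollary 4.1.** *Under Assumptions 3.1 and 3.2, Algorithm 2 satisfies*
$$\sum_i|m_i(x_n)-a_i|+\int\rho|x_n|\le C\big(e^{-c\sqrt n}+h\big).$$

*Proof.* Combine Theorem 3.1 with Lemma 3.2(2). □

**Remark 4.1.** The term $h^2$ in Theorem 3.1 cannot be removed. Suppose that the grid stays at a distance of order $h$ from $t_1$. Then Lemma 3.2(2) gives $h|a_1|\le C\sqrt{F(x)-F^*}$ for every $x\in H$ with $F(x)\le F(0)$.

**Example 4.1.** Let $\Theta=[0,1]^d$ and $Y=L^2(\mathbb R^d)$. Let $\psi$ be a real Schwartz function with unit norm in $Y$, and put
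$$\varphi(t)=\omega^{-d/2}\psi\big((\cdot-t)/\omega\big).$$
For $d=1$, this includes the second derivative of a Gaussian, which is the filter used in [17]. Let
$$b=\sum_{i=1}^sa_i^0\varphi(t_i^0)+\xi,$$
where the $t_i^0$ are distinct interior points, $a_i^0\ne0$, and $\xi$ is noise. We verify Assumption 3.1 by the argument of Duval and Peyré [10].

**Proposition 4.1.** *For every sufficiently small $\omega>0$, there is $\alpha_0>0$ such that Assumption 3.1 holds, for some $\kappa$, whenever $0<\alpha\le\alpha_0$ and $\|\xi\|\le\alpha_0\alpha$.*

*Proof.* Put $\sigma_i=\operatorname{sign}a_i^0$. The autocorrelation $\mathcal R$ of $\psi$ is an even Schwartz function. It satisfies $\mathcal R(0)=1$ and $|\mathcal R|<1$ elsewhere, and $\nabla^2\mathcal R(0)$ is negative definite.

As $\omega\to0$, the Gram matrix of the vectors $\varphi(t_i^0)$ and $\omega\,\partial_l\varphi(t_i^0)$ tends to a block diagonal matrix with blocks $\operatorname{diag}(1,-\nabla^2\mathcal R(0))$. For small $\omega$, these vectors are therefore independent. Their span contains a unique $p_0$ such that $\eta_0=K^*p_0$ has value $\sigma_i$ and gradient zero at each $t_i^0$. The coefficients of $p_0$ tend to $(\sigma_i,0)$.

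Hence $\eta_0(t_i^0+\omega u)-\sigma_i\mathcal R(u)\to0$, together with its first two derivatives in $u$, uniformly over the Voronoi cell of $t_i^0$. For small $\omega$, it follows that $\sigma_i\nabla^2\eta_0(t_i^0)$ is negative definite and that $|\eta_0|<1$ away from the $t_i^0$. Fix such an $\omega$.

With $p=b-\sum_ia_i\varphi(t_i)$, consider the equations
$$\langle\varphi(t_i),p\rangle=\alpha\sigma_i,\qquad\langle\partial_l\varphi(t_i),p\rangle=0\qquad(1\le i\le s,\ 1\le l\le d).$$
For $(\alpha,\xi)=(0,0)$ they hold at $(a,t)=(a^0,t^0)$, where $p=0$. The derivative in $(a,t)$ at this point is invertible, by the independence above and $a_i^0\ne0$. The implicit function theorem gives a nearby solution with $p=\alpha p_0+O(\|\xi\|)+o(\alpha)$.

If $\alpha_0$ is small, then $K^*p/\alpha$ is as close to $\eta_0$ in $C^2(\Theta)$ as we wish. It has value $\sigma_i$ and gradient zero at $t_i$. Thus $\alpha-|K^*p|$ is bounded above and below by positive multiples of $\rho^2$. Moreover, $\operatorname{sign}a_i=\sigma_i$, and the $\varphi(t_i)$ remain independent. By the optimality condition in Section 2, $\sum_ia_i\delta_{t_i}$ solves (1.1). □

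Fix such a problem. Let $\nu$ be uniform on the centres of $N=m^d$ equal subcubes of $\Theta$, where $m\ge\sqrt d$. Then Assumption 3.2 holds with $h=\sqrt d/m$ and with $\kappa$ independent of $m$. Theorems 3.1–3.3 give the following iteration counts for reaching $F(x_n)-F^*\le Ch^2$, where $C$ is a sufficiently large fixed constant.

| Method | Iterations | For $d=1$ |
|---|---|---|
| Algorithm 1, ISTA | at least $cN^{1+2/d}$ | $\Omega(N^3)$ |
| Algorithm 1, FISTA | at least $cN^{1/2+1/d}$ | $\Omega(N^{3/2})$ |
| Algorithm 3 | $O(N^{2/d})$ | $O(N^2)$ |
| Algorithm 2 | $O(\log^2N)$ | $O(\log^2N)$ |

On this grid $K^*K$ is a multilevel Toeplitz matrix, so it can be applied by the fast Fourier transform. Given its entries, $K^*b$ and $\|b\|$, Algorithm 2 reaches the level $O(h^2)$ in $O(N\log^3N)$ operations of exact arithmetic.

## 5. THE CONCLUSION

For nondegenerate spike recovery problems, the slow convergence of forward-backward splitting on fine grids comes from the choice of its two scalar parameters. An explicit self-adaptive choice replaces polynomial iteration counts by $O(\log^2(1/\varepsilon))$, uniformly in the grid, for accuracies down to the discretization level $O(h^2)$.

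The constants depend on the problem and have not been optimized, and we have not studied rounding errors. We also leave open whether a comparably simple rule gives a fully linear rate, whether a uniform rate persists below the discretization level, and what happens for degenerate certificates.
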